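# Zero-Diagonal Correction: Minimax-Optimal Use of Label Dependence for Multi-Label Classification with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Label correction replaces a noisy label set by a predicted one. The existing guarantee for combinatorial correction bounds its failure probability by a Tsybakov term plus the probability that both candidate sets are wrong. The second term is left uncontrolled, and the first depends on an oracle threshold. We give a correction rule whose guarantee has neither defect and which does not know the transition matrix. For $q$ labels and noise rate $\nu$, its failure probability is of order $(\epsilon_f+\min\{\nu,q\epsilon_l/\gamma\})^\lambda$. Here $\epsilon_f$ and $\epsilon_l$ are the errors of the per-label and pairwise scores, $\gamma$ measures the diversity of label co-occurrence, and $\lambda$ is the Tsybakov exponent. We prove a matching lower bound. When labels flip independently, repeats are recorded and $\gamma>0$, label dependence removes an error floor that every per-label method has. For deterministic clean sets of at most $m$ labels, we also show that pairwise scores raise the tolerable rate of instance-dependent flips from exactly $1/(m+1)$ to exactly $1/2$.

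## 1 Introduction

In multi-label classification, an instance carries several labels, and an annotator may confuse any of them with another class. A common remedy is to train a model on the noisy data and let it repair the annotations. Zheng et al. (2020) analyzed this remedy for single labels. The CCMLN paper (Anonymous; see also Xia et al., 2023) extended the analysis to label sets, with a score that includes pairwise label dependence.

Theorem 1 of the CCMLN paper bounds the probability of a wrong replacement, and that of a wrong acceptance, by

$$C\,[O(\max(\epsilon,\rho))]^{\lambda}+\Psi,\qquad \Psi:=\mathbb P[a_x\notin\{y^*,\bar y\}].\tag{1}$$

Here $a_x$, $y^*$ and $\bar y$ are the correct, predicted and noisy label sets. This bound need not vanish when the noisy scores are known exactly. The term $\Psi$ is not estimated. The term $\rho$ is the distance to a threshold that depends on the clean distribution, and that threshold differs between the two cases. Finally, $\epsilon$ includes the change that noise causes in label dependence.

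This leaves *three questions*. Can these terms be removed without knowing the noise? What is the best possible bound? Does label dependence achieve anything that per-label scores cannot? The corollary of the CCMLN paper on the last question assumes that one upper bound is smaller than another, so it does not separate the two kinds of methods.

Our first answer starts from the fact that a clean label set never contains a label twice. Its co-occurrence matrix therefore has a zero diagonal. Independent flips fill in that diagonal, and we estimate the noise by finding the transformation that empties it again. This gives a bound with none of the three terms (Theorem 1). Our second answer is a matching lower bound (Theorem 2). For fixed $m$, $\lambda$ and conditioning of the noise, the two results determine the following rates.

| Scores and noise | Optimal worst-case failure probability |
|---|---|
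| Per-label scores only | $\Theta\big(C(\epsilon_f+\nu)^\lambda\big)$ |
| Also pairwise scores, arbitrary repeat-free noise | $\Theta\big(C(\epsilon_f+\nu)^\lambda\big)$ |
| Also pairwise scores, independent flips | $\Theta\big(C(\epsilon_f+\min\{\nu,q\epsilon_l/\gamma\})^\lambda\big)$ |

The second row is the set-valued setting of CCMLN. It shows that an error floor is unavoidable there. The third row shows that the floor disappears when objects are annotated independently and repeated labels are kept.

Our third answer consists of two separations. One concerns the error floor (Corollary 1). The other concerns the tolerable noise rate (Theorem 3). It needs no diversity assumption and is attained by semidefinite programming.

## 2 Preliminaries

**Problem statement.** An example is a pair $(x,y)$ with $y\subseteq[q]$ and $1\le|y|\le m<q$. The noisy annotation $\bar y$ is an unordered list of $|y|$ labels, with count vector $n\in\mathbb N^q$. Since $|y|$ is observed, we regard it as a function $k(x)$ of the instance. Define

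$$\eta_i(x)=\mathbb P(i\in y\mid x),\qquad M_{ij}(x)=\mathbb P(i,j\in y\mid x)\ \ (i\ne j),\qquad M_{ii}(x)=0 .$$

As in CCMLN, the correct set $a_x$ maximizes $S_z(x)=\sum_{i\in z}\eta_i(x)$ over sets of size $k(x)$. The margin $\Delta(x)$ is the gap between the best and second-best scores. It equals the gap between the $k(x)$-th and $(k(x)+1)$-th largest entries of $\eta(x)$.

The noisy scores are $\bar\eta(x)=\mathbb E[n\mid x]$ and $\bar M(x)=\mathbb E[nn^\top-\operatorname{diag}(n)\mid x]$. We assume $\bar\eta=T^\top\eta$ for an unknown row-stochastic matrix $T$. This is the identity used in the proof of (1). The noise is *repeat-free* if $\bar y$ is always a set. It consists of *independent flips* if each $i\in y$ independently becomes $j$ with probability $T_{ij}$, and repeats are kept. In the latter case, summing over ordered pairs of distinct clean labels gives

$$\bar M(x)=T^\top M(x)\,T.\tag{2}$$

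Fix $\tau,\beta\in(0,1]$ and put $\nu=1-\tau$. We assume that $T$ lies in the compact class

$$\mathcal T=\{U\text{ row-stochastic}:\ U_{ii}\ge\tau,\ \ U_{ii}-U_{ij}\ge\beta\ (j\ne i),\ \ \|U^{-1}\|_{\infty\to\infty}\le1/\beta\}.$$

If $U$ is row-stochastic with diagonal entries at least $\tau>1/2$, the triangle inequality gives the bound of Varah (1975):

$$|(Uw)_i|\ge(2\tau-1)\|w\|_\infty\quad\text{whenever }|w_i|=\|w\|_\infty .\tag{3}$$

So the last two conditions are automatic for $\beta\le2\tau-1$. Symmetric noise of any rate $\nu<1-1/q$ is also covered, with $\beta=\frac12(1-\frac{q\nu}{q-1})$.

**Preparation technology.** We use an estimate $\hat\eta(x)$ of $\bar\eta(x)$ at every instance. Pairwise scores are needed only at finitely many *probes*. A probe $p$ is an instance or a group of instances, $M_p$ is the average of $M(x)$ over it, and $\hat M_p$ is a symmetric estimate of the corresponding noisy average. With $\|E\|_\square=\max_{\|w\|_\infty\le1}|w^\top Ew|$, let $\epsilon_f$ and $\epsilon_l$ satisfy

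$$\sup_x\|\hat\eta(x)-\bar\eta(x)\|_1\le\epsilon_f,\qquad \max_p\|\hat M_p-T^\top M_pT\|_\square\le\epsilon_l .$$

Under independent flips, both are pure estimation errors by (2). Under other noise, $\epsilon_l$ also includes the departure from (2). We never assume that noisy and clean label dependence are close. Earlier work is discussed in Appendix C.

## 3 Proposed Method

### 3.1 Zero-Diagonal Judgment in Multi-Label Classification

**Zero-diagonal score.** If $w=T^{-1}e_j$, then $w^\top T^\top M_pTw=(M_p)_{jj}=0$. We therefore judge a candidate $U\in\mathcal T$ by

$$L(U)=\max_{p}\max_{j\in[q]}\frac{|w_j^\top\hat M_pw_j|}{\|w_j\|_\infty^2},\qquad w_j=U^{-1}e_j .$$

This function is continuous, so it has a minimizer on $\mathcal T$.

**Zero-diagonal correction.** We undo the estimated noise before comparing label sets. A tolerance $\theta\ge0$ lets the user retain plausible annotations. The choice $\theta=0$ is always allowed.

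> **Algorithm 1** Zero-Diagonal Correction.
>
> **Input:** $(x,\bar y)$, $\hat\eta$, $(\hat M_p)_p$, $\theta$. **Output:** $\bar y_{new}$.
>
> 1. Once for all examples, compute $\hat T\in\arg\min_{U\in\mathcal T}L(U)$.
> 2. Set $\tilde\eta=\hat T^{-\top}\hat\eta(x)$ and $\tilde S_z=\sum_{i\in z}\tilde\eta_i$.
> 3. Let $\tilde y$ consist of the $k(x)$ labels with largest $\tilde\eta_i$.
> 4. If $\bar y$ has no repeat and $\tilde S_{\bar y}\ge\tilde S_{\tilde y}-\theta$, return $\bar y$. Otherwise return $\tilde y$.

### 3.2 Theoretical Insights

**Definition 1 (Tsybakov condition).** *There are $C,\lambda,t_0>0$ such that $\mathbb P[\Delta(x)\le t]\le Ct^\lambda$ for $0\le t\le t_0$.*

**Definition 2 (Diversity of label dependence).** *The diversity $\gamma$ is the largest nonnegative number such that*

$$\max_p|v^\top M_pv|\ \ge\ \gamma\max_{i\ne j}|v_iv_j|\qquad\text{for all }v\in\mathbb R^q .$$

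**Remark 1.** Definition 1 is the instance-label condition of the CCMLN paper. Positive diversity requires every pair of labels to co-occur in some probe, but it does not require confidently labeled instances. For generic clean distributions, $q$ probes give $\gamma>0$ (Proposition 1 in Appendix A). Algorithm 1 does not use $\gamma$, $\epsilon_f$, $\epsilon_l$, $C$ or $\lambda$.

**Theorem 1.** *Suppose that Definition 1 holds and $T\in\mathcal T$. Put*

$$\zeta=\frac{\epsilon_f}{\beta}+\min\left\{\frac{2m\nu}{\beta},\ \frac{4q\epsilon_l}{\gamma\beta^3}\right\},$$

*where the last fraction is $\infty$ if $\gamma=0$. If $2\zeta+\theta\le t_0$, then Algorithm 1 satisfies*

$$\mathbb P[\bar y_{new}=a_x]\ \ge\ 1-C(2\zeta+\theta)^\lambda .$$

Appendix B.1 contains the proof. Unlike (1), this bound covers replacement and acceptance together, and it contains neither $\Psi$ nor an oracle threshold. The hypotheses of the two theorems differ, so we do not claim that our bound is smaller on every problem. We show instead that no rule improves its order in the worst case.

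A *rule* is any possibly randomized function of the example $(x,\bar y)$, all estimated scores, the distribution of $x$ and the constants above. A problem is *admissible* if Definition 1 holds, $T\in\mathcal T$, $\gamma\ge\gamma_0$, the per-label error is at most $\epsilon_f$, and every instance is a probe.

**Theorem 2.** *Let $q\ge4$, $m\ge2$, $0<\gamma_0\le1/20$, $\epsilon_l\in[0,\infty]$, and $\beta,t_0,\epsilon_f\le1/2$. In each case below, every rule has*

$$\mathbb P[\bar y_{new}\ne a_x]\ \ge\ \tfrac14\min\{\tfrac12,\ C(\omega/129)^\lambda\}$$

*on some admissible problem of the stated kind.*

*(1) Flips are independent, the pairwise error is at most $\epsilon_l$, and $\omega=\epsilon_f+\min\{\nu,q\epsilon_l/\gamma_0\}$.*

*(2) The noise is repeat-free, $\bar M$ is known exactly, and $\omega=\epsilon_f+\nu$.*

Appendix B.2 contains the proof. In both cases $\zeta\le4m\omega/\beta^3$. Thus, for $\theta=0$ and $8m\omega/\beta^3\le t_0$, Algorithm 1 is minimax optimal up to a factor depending only on $m$, $\beta$ and $\lambda$. In particular, the factor $q/\gamma$ is necessary. Taking $\epsilon_l=\infty$ describes rules without pairwise scores.

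**Corollary 1.** *Under the parameter ranges of Theorem 2, consider admissible problems with independent flips and exact scores. Algorithm 1 with $\theta=0$ fails with probability zero on all of them. Every rule that ignores pairwise scores fails with probability at least $\frac14\min\{\frac12,C(\nu/129)^\lambda\}$ on one of them. The same lower bound holds for CCMLN with any threshold.*

We next drop the diversity assumption and let the noise depend on the instance. In exchange, the clean set must be nearly determined by $x$. Let $u(x)=\mathbb E[\,|a_x\setminus y|\mid x\,]$. For $\hat G=\hat\eta(x)\hat\eta(x)^\top-\hat M(x)$, define

$$\phi_j(x)=\min\{\langle\hat G,W\rangle:\ W\succeq0,\ W_{ii}\le1\text{ for all }i,\ W_{jj}=1\}.$$

**Theorem 3.** *Let flips be independent, with an arbitrary unknown row-stochastic matrix $T(x)$ whose diagonal entries are at least $1-\nu$.*

*(1) Suppose $\nu<1/2$, $\|\hat\eta(x)-\bar\eta(x)\|_1\le\epsilon_f$ and $\|\hat M(x)-\bar M(x)\|_\square\le\epsilon_l$. Put $\xi=4\epsilon_l+\epsilon_f(2m+\epsilon_f)$. The $k(x)$ labels with largest $\phi_j(x)$ form $a_x$ whenever*

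$$(4m+2)u(x)+2\xi<(1-2\nu)^2 .$$

*(2) Suppose that $y$ is a function of $x$ and the scores are exact. A rule that is almost surely correct on every such problem exists if and only if $\nu<1/2$. If pairwise scores may not be used, such a rule exists if and only if $\nu<1/(m+1)$. At or above either threshold, the worst-case failure probability of the corresponding rules is at least $1/e$.*

Appendix B.3 contains the proof. With nine labels per instance, for example, pairwise scores move the threshold from 10% noise to 50%.

## 4 Conclusion

We have replaced the guarantee (1) by an explicit bound, proved its optimality, and quantified what label dependence adds. The study is theoretical and reports no experiments. The first step of Algorithm 1 is nonconvex, and we do not prove that it can be solved in polynomial time. The optimal dependence on $m$ and $\beta$ in Theorem 1 also remains open.

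## References

B. Afsari. What can make joint diagonalization difficult? In *ICASSP*, 2007.

Anonymous. CCMLN: Combinatorial correction for multi-label classification with noisy labels. Manuscript.

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.

A. Belouchrani, K. Abed-Meraim, M. G. Amin, and A. M. Zoubir. Joint anti-diagonalization for blind source separation. In *ICASSP*, 2001.

G. Chabriel, J. Barrère, N. Thirion-Moreau, and E. Moreau. Algebraic joint zero-diagonalization and blind sources separation. *IEEE Transactions on Signal Processing*, 2008.

X. de Juan, S. Mazuelas, Y. Zhu, and C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.

D. H. Gottlieb. A certain class of incidence matrices. *Proceedings of the AMS*, 1966.

S. Ibrahim, X. Fu, N. Kargas, and K. Huang. Crowdsourcing via pairwise co-occurrences: Identifiability and algorithms. In *NeurIPS*, 2019.

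J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 1979.

S. Li, X. Xia, H. Zhang, S. Ge, and T. Liu. Multi-label noise transition matrix estimation with label correlations: Theory and algorithm. arXiv:2309.12706, 2023.

X. Li, T. Liu, B. Han, G. Niu, and M. Sugiyama. Provably end-to-end label-noise learning without anchor points. In *ICML*, 2021.

J. M. Varah. A lower bound for the smallest singular value of a matrix. *Linear Algebra and its Applications*, 1975.

X. Xia, J. Deng, W. Bao, Y. Du, B. Han, S. Shan, and T. Liu. Holistic label correction for noisy multi-label classification. In *ICCV*, 2023.

M.-K. Xie and S.-J. Huang. CCMN: A general framework for learning with class-conditional multi-label noise. *IEEE TPAMI*, 2022.

M. Zhang, J. Lee, and S. Agarwal. Learning from noisy labels with no change to the training process. In *ICML*, 2021.

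S. Zheng, P. Wu, A. Goswami, M. Goswami, D. Metaxas, and C. Chen. Error-bounded correction of noisy labels. In *ICML*, 2020.

Z. Zhu, Y. Song, and Y. Liu. Clusterability as an alternative to anchor points when learning with noisy labels. In *ICML*, 2021.

# Appendix

## A Supplementary Theoretical Results

**Lemma 1.** *Let $R=T\hat T^{-1}$.*

*(1) Every entry of $R-I$ has absolute value at most $2\nu/\beta$.*

*(2) Suppose $\gamma>0$, and let $d=2\epsilon_l/(\gamma\beta^2)$. If $qd<\beta$, then $|R_{ij}|\le d$ for $i\ne j$, and $|R_{jj}-1|\le(q-1)d$.*

The next two results show that $\gamma$ is generically positive and that $\epsilon_l$ can be made small by counting.

**Proposition 1.** *With fewer than $q-1$ probes, $\gamma=0$. With $q$ probes and $2\le k\le q-2$, we have $\gamma>0$ for Lebesgue-almost every choice of their clean distributions on $k$-subsets of $[q]$.*

In particular, $\gamma>0$ is compatible with all clean label probabilities being arbitrarily close to $k/q$.

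**Proposition 2.** *Let flips be independent, and let the probes be $r$ fixed groups. Suppose $\hat M_p$ averages $nn^\top-\operatorname{diag}(n)$ over $N$ independent examples from group $p$. With probability at least $1-\alpha$, one may take*

$$\epsilon_l=m^2\sqrt{2\big(q\log4+\log(r/\alpha)\big)/N}.$$

## B Proofs of Theoretical Results

### B.1 Proofs of Lemma 1 and Theorem 1

Write $w_j=\hat T^{-1}e_j$, so that $\|w_j\|_\infty\le1/\beta$. A matrix with one subscript $i$ or $j$ denotes that row.

**Proof of Lemma 1.** (1) We have $(R-I)_{ij}=(T_i-\hat T_i)w_j$. Each of $T_i$ and $\hat T_i$ is $\tau e_i^\top$ plus a nonnegative vector of total mass $\nu$. Hence $\|T_i-\hat T_i\|_1\le2\nu$, and the claim follows.

(2) Each $M_p$ has zero diagonal, so $L(T)\le\epsilon_l$. Therefore $L(\hat T)\le\epsilon_l$. The $j$-th column $v=Tw_j$ of $R$ then satisfies

$$\max_p|v^\top M_pv|\le2\epsilon_l\|w_j\|_\infty^2,\qquad \|v\|_\infty\ge\beta\|w_j\|_\infty .$$

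Choose $\sigma(j)$ with $|v_{\sigma(j)}|=\|v\|_\infty$. For $i\ne\sigma(j)$, Definition 2 gives

$$|R_{ij}|\le\frac{2\epsilon_l\|w_j\|_\infty^2}{\gamma\|v\|_\infty}\le d .$$

Each row of $R$ sums to one, so it has an entry of at least $1/q>d$. Thus $\sigma$ is onto and is a permutation. Let $i=\sigma(j)$. All entries of $R_i$ other than $R_{ij}$ have absolute value at most $d$. Consequently $|R_{ij}-1|\le(q-1)d$ and $\|R_i-e_j^\top\|_1\le2(q-1)d$. Since $T=R\hat T$ and $\hat T$ is stochastic,

$$\|T_i-\hat T_j\|_1\le2(q-1)d<2\beta .$$

If $i\ne j$, the left side is at least $(T_{ii}-\hat T_{ji})+(\hat T_{jj}-T_{ij})\ge2\beta$, a contradiction. So $\sigma$ is the identity. ∎

**Proof of Theorem 1.** It suffices to show that $\bar y_{new}\ne a_x$ implies $\Delta(x)\le2\zeta+\theta$. Since $\Delta\le1$, we may assume $\zeta<1/2$. For every $j$,

$$\tilde\eta_j-\eta_j=w_j^\top(\hat\eta-\bar\eta)+\sum_i(R-I)_{ij}\eta_i .$$

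The first term has absolute value at most $\epsilon_f/\beta$. By Lemma 1(1) and $\sum_i\eta_i\le m$, the second has absolute value at most $2m\nu/\beta$.

If the minimum in $\zeta$ is attained by its second entry, that entry is $2qd/\beta<1/2$. Lemma 1(2) then applies and bounds the second term by $(q-1)d+md\le2qd/\beta$. In either case, $\|\tilde\eta-\eta\|_\infty\le\zeta$.

The output $z$ is a set of size $k(x)$ with $\tilde S_z\ge\tilde S_{a_x}-\theta$. If $h=|a_x\setminus z|\ge1$, then

$$h\,\Delta(x)\le S_{a_x}-S_z\le\theta+2h\zeta .$$

Dividing by $h$ and applying Definition 1 finishes the proof. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

**Common setup.** We use Le Cam's two-point method. Each construction has one hard instance $x_0$ and one instance $x_{ij}$ for every pair $i<j$. We build two problems, A and B, with the following properties for some $t_*>0$.

- They have the same estimated scores.
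- Their correct sets at $x_0$ differ, and both margins at $x_0$ are at least $t_*$.
- Their laws of $\bar y$ at $x_0$ are within total variation distance $1/2$.
- At every other instance, some clean set has probability at least $4/5$. The margin there is thus at least $3/5>t_0$.

Give $x_0$ mass $\mu=\min\{1/2,Ct_*^\lambda\}$, and spread the rest evenly. Definition 1 then holds in both problems. The two conditional error probabilities of any rule at $x_0$ sum to at least $1/2$. So the rule fails with probability at least $\mu/4$ in one problem.

All transition matrices below have diagonal entries at least $\max\{\tau,9/10\}$. They belong to $\mathcal T$ by (3).

**Construction 1: $t_*=\epsilon_f$.** Take no noise, and let $y=\{i,j\}$ at $x_{ij}$. Then $\gamma=2$. At $x_0$, let $y=\{1\}$ with probability $(1+\epsilon_f)/2$ in A and $(1-\epsilon_f)/2$ in B. Otherwise let $y=\{2\}$. Report $\hat\eta(x_0)=(\frac12,\frac12,0,\dots,0)$, and report all other scores exactly. Note that $M(x_0)=0$ in both problems. The estimation error, the margin and the total variation distance all equal $\epsilon_f$. This construction belongs to both cases of the theorem.

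**Construction 2: independent flips, $t_*=s/4$.** Put

$$g=2\gamma_0,\qquad s=\min\Big\{\frac1{10},\ \nu,\ \frac{(q-2)\epsilon_l}{16\gamma_0}\Big\},\qquad \delta=\frac{s}{q-2}.$$

In A, label 1 flips to each $l\ge3$ with probability $\delta$, and no other label flips. The clean sets are as follows.

- At $x_0$, $y=\{1,2\}$ with probability $\frac12+\frac s8$, and otherwise $y=\{2,3\}$.
- At $x_{1j}$ with $j\ge3$, $y=\{1,j\}$ with probability $g$, and otherwise $y=\{1,2\}$.
- At every other $x_{ij}$, $y=\{i,j\}$.

Problem B has no noise. Its clean law is the noisy law of A, with one change. The only repeat in A is the list $\{j,j\}$ at $x_{1j}$, $j\ge3$, which has mass $g\delta$. There we remove mass $g\delta$ from each of $\{j,j\}$ and $\{1,2\}$, and add it to each of $\{1,j\}$ and $\{2,j\}$. The set $\{1,2\}$ retains mass $(1-g)(1-s)-g\delta\ge1-g-s\ge4/5$.

*Scores.* In both problems, report the exact noisy scores of A. The change preserves expected counts. It alters the pairwise quadratic form by

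$$2g\delta\,(w_1w_j+w_2w_j-w_j^2-w_1w_2).$$

So the pairwise error in B is at most $8g\delta\le\epsilon_l$.

*Hard instance.* The laws of $\bar y$ at $x_0$ coincide. In A the correct set is $\{1,2\}$, with margin $s/4$. In B we have $\eta_2=1$, $\eta_1\ge\eta_l$ for $l\ge4$, and

$$\eta_3-\eta_1=-\tfrac s4+(s+\delta)\big(\tfrac12+\tfrac s8\big)\ge\tfrac s4 .$$

So the correct set in B is $\{2,3\}$, with margin at least $s/4$.

*Diversity.* Fix $v$. In either problem, write $Q_{ij}=\frac12v^\top M(x_{ij})v$, $H=\max_{i<j}|Q_{ij}|$ and $\pi=\max_{i\ne j}|v_iv_j|$. We must show $2H\ge\gamma_0\pi$.

In A, $gv_1v_j=Q_{1j}-(1-g)Q_{12}$ for $j\ge3$, and $v_iv_j=Q_{ij}$ for all other pairs. Hence $2H\ge g\pi$.

In B, $Q_{ij}=v_iv_j$ for $i,j\ge2$, and $Q_{12}=(1-s)v_1v_2+\delta\sum_{l\ge3}v_2v_l$. For $j\ge3$,

$$\frac{Q_{1j}-(1-g)Q_{12}}{g}=(1-s)v_1v_j+\delta\sum_{l\ge3,\,l\ne j}v_lv_j+\delta(v_1v_j+v_2v_j-v_1v_2).$$

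Since $q\delta\le2s$, every pair satisfies $(1-s)|v_iv_j|\le2H/g+2s\pi$. Hence $2H\ge g(1-3s)\pi\ge\gamma_0\pi$.

**Construction 3: repeat-free noise, $t_*=s/4$.** Put $s=\min\{1/10,\nu\}$. In A, let $y=\{i,j\}$ at every $x_{ij}$, and define the clean law at $x_0$ as in Construction 2. With probability $s$, the noise applies the transposition of labels 1 and 4 to the whole set. In B there is no noise, and the clean law is the noisy law of A. The joint laws of $(x,\bar y)$ coincide, so the same scores are exact in both problems.

At $x_0$ in B, we have $\eta_2=1$, $\eta_4\le\eta_1$ and $\eta_3-\eta_1=-\frac s4+s(\frac12+\frac s8)\ge\frac s4$. The correct set is again $\{2,3\}$. Problem A has $\gamma=2$. In B, the probe of a pair attaining $\pi$ gives $|Q_{ij}|\ge(1-2s)\pi$, so $\gamma\ge2(1-2s)\ge\gamma_0$.

**Proof of Theorem 2.** In case (1), $q-2\ge q/2$ gives $s\ge\frac1{32}\min\{\nu,q\epsilon_l/\gamma_0\}$ in Construction 2. In case (2), Construction 3 has $s\ge\nu/10$. In both cases $\max\{\epsilon_f,s/4\}\ge\omega/129$. If $\omega=0$, there is nothing to prove. Otherwise use the applicable construction with the larger $t_*$. ∎

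**Proof of Corollary 1.** The first claim is Theorem 1 with $\zeta=0$. For the second, use Construction 2 with $\epsilon_l=\infty$. Replacing its pairwise scores by the exact ones does not affect a rule that ignores them.

For the third, use problem A of that construction. At $x_0$, the two largest noisy scores give $y^*=\{2,3\}\ne a_{x_0}$. Also, $\bar y=a_{x_0}$ with probability $(\frac12+\frac s8)(1-s)\le\frac12$. CCMLN returns $y^*$ or $\bar y$, so it fails with probability at least $\Psi\ge\mu/2$. ∎

### B.3 Proof of Theorem 3

**Proof of (1).** Fix $x$. Write $a=a_x$, $u=u(x)$, $T=T(x)$, $b=1-2\nu$ and $G=\bar\eta\bar\eta^\top-\bar M$. A feasible $W$ is the Gram matrix of vectors $w_1,\dots,w_q$ of Euclidean norm at most one, with $\|w_j\|=1$. Put $v_i=\sum_lT_{il}w_l$ and $V=\sum_{i\in y}v_i$. Then $\|v_i\|\le1$. By (2), with expectations conditional on $x$,

$$\langle G,W\rangle=\|\mathbb EV\|^2-\mathbb E\sum_{i,l\in y,\ i\ne l}\langle v_i,v_l\rangle=\mathbb E\sum_{i\in y}\|v_i\|^2-\mathbb E\|V-\mathbb EV\|^2.\tag{4}$$

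*Estimation error.* Grothendieck's inequality, whose real constant is below 2 (Krivine, 1979), gives

$$|\langle E,W\rangle|\le2\max_{s,t\in\{\pm1\}^q}|s^\top Et|$$

for every real matrix $E$ and every such Gram matrix. For symmetric $E$, polarization bounds the maximum by $2\|E\|_\square$. So the pairwise error contributes at most $4\epsilon_l$. The vector $\sum_i\bar\eta_iw_i$ has norm at most $m$ and is within $\epsilon_f$ of $\sum_i\hat\eta_iw_i$. Hence $|\langle\hat G-G,W\rangle|\le\xi$.

*Labels $j\in a$.* We have $\|v_j\|\ge2T_{jj}-1\ge b$ and $\eta_j\ge1-u$. Moreover,

$$\mathbb E\|V-\mathbb EV\|^2\le\mathbb E\Big\|V-\sum_{i\in a}v_i\Big\|^2\le4\,\mathbb E|a\setminus y|^2\le4mu .$$

So (4) gives $\phi_j\ge b^2-(4m+1)u-\xi$.

*Labels $j\notin a$.* Choose scalars $w_j=1$ and $w_l=0$ for $l\notin a\cup\{j\}$. Choose $(w_i)_{i\in a}$ so that $(Tw)_i=0$ for all $i\in a$. This is possible because the submatrix of $T$ on $a$ is strictly diagonally dominant. By (3), $\|w\|_\infty$ is not attained on $a$, so it equals one. Thus $W=ww^\top$ is feasible, and $v_i=0$ on $a$. Now (4) gives $\phi_j\le\mathbb E|y\setminus a|+\xi=u+\xi$.

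Under the stated condition, every label in $a$ has a larger score than every label outside it. ∎

**Proof of (2).** For $\nu<1/2$, apply (1) with $u=\xi=0$. For $\nu\ge1/2$, let both labels 1 and 2 become uniform on $\{1,2\}$. The problems $y=\{1\}$ and $y=\{2\}$ have the same noisy law, so any rule fails with probability at least $1/2$ on one of them.

Now exclude pairwise scores. If $\nu<1/(m+1)$, then $\bar\eta_i\ge1-\nu>m\nu\ge\bar\eta_j$ for $i\in y$ and $j\notin y$. Selecting the largest entries of $\bar\eta$ succeeds.

If $\nu\ge1/(m+1)$, consider $m+1$ problems on a single instance. In problem $j$, $y=[m+1]\setminus\{j\}$, and each clean label flips to $j$ with probability $1/(m+1)$. All these problems have the same $\bar\eta$. Put $c=(\frac m{m+1})^m\ge1/e$.

The observation $[m+1]\setminus\{i\}$ has probability $c$ in problem $i$ and $c/m$ in each of the other $m$ problems. Any answer is correct in at most one problem. This observation therefore contributes at least $2c-c=c$ to the sum of the failure probabilities. Summing over $i$ shows that their average is at least $c$. ∎

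### B.4 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** With fewer than $q-1$ probes, there is $b\ne0$ with $b_1=0$ and $e_1^\top M_pb=0$ for all $p$. For $v=e_1+tb$, the left side in Definition 2 is $O(t^2)$, while $\max_{i\ne j}|v_iv_j|\ge|t|\,\|b\|_\infty$. Letting $t\to0$ gives $\gamma=0$.

Let $\mathcal H$ be the space of symmetric matrices with zero diagonal, of dimension $D=\binom q2$. Almost every $(M_1,\dots,M_q)\in\mathcal H^q$ has two properties.

(a) *Every common zero of the forms $v^\top M_pv$ lies on a coordinate axis.* For a unit vector $v$ off the axes, $M\mapsto v^\top Mv$ is a nonzero linear functional on $\mathcal H$. The tuples $(v,M_1,\dots,M_q)$ on which all forms vanish therefore make up a smooth manifold of dimension $(q-1)+qD-q<qD$. Its projection to $\mathcal H^q$ is null.

(b) *For each $j$, the vectors $M_pe_j$ span $e_j^\perp$.* These are $q$ generic vectors in a space of dimension $q-1$.

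Suppose that (a) and (b) hold and $\gamma=0$. After rescaling and passing to a subsequence, there are an index $j$ and vectors $v^{(t)}=e_j+b^{(t)}$, with $b^{(t)}\perp e_j$ and $0<\|b^{(t)}\|_\infty\le1$, such that

$$\max_p|v^{(t)\top}M_pv^{(t)}|\,/\,\|b^{(t)}\|_\infty\to0 .$$

We may assume that $b^{(t)}$ converges. A nonzero limit contradicts (a). If the limit is zero, a limit point $b$ of $b^{(t)}/\|b^{(t)}\|_\infty$ satisfies $e_j^\top M_pb=0$ for all $p$, which contradicts (b). So $\gamma>0$ almost everywhere on $\mathcal H^q$.

For $2\le k\le q-2$, the inclusion matrix of pairs against $k$-subsets of $[q]$ has rank $D$ (Gottlieb, 1966). The linear map from weights on $k$-subsets to co-occurrence matrices is therefore onto $\mathcal H$. Hence the tuples of weights with $\gamma=0$ form a null set. This set is invariant under positive rescaling of each probe's weights. By Fubini's theorem, it is also null in the product of probability simplices. ∎

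**Proof of Proposition 2.** For $s,t\in\{\pm1\}^q$, the variable $s^\top(nn^\top-\operatorname{diag}(n))t$ lies in $[-m^2,m^2]$. By (2) and Hoeffding's inequality,

$$\mathbb P\big[s^\top(\hat M_p-T^\top M_pT)t>h\big]\le e^{-Nh^2/(2m^4)}.$$

Take a union bound over the $r4^q$ triples $(p,s,t)$, and use $\|E\|_\square\le\max_{s,t}s^\top Et$. ∎

## C Related Literature

### C.1 Guarantees for Label Correction

The form of (1), including $\Psi$, goes back to Zheng et al. (2020). The CCMLN paper and Xia et al. (2023) supply the multi-label formulation and the idea of using pairwise dependence for correction. Applying an inverse transition matrix to predicted probabilities is established practice (Zhang et al., 2021). The passage from score error to decision error is the standard plug-in margin argument (Audibert & Tsybakov, 2007).

### C.2 Estimation of Unknown Noise

For single labels, Li et al. (2021) identify $T$ from sufficiently scattered clean posteriors. De Juan et al. (2026) give finite-sample bounds with a bias term that is small when nearly pure regions exist. Theorem 1 and Proposition 1 need neither condition.

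Ibrahim et al. (2019) and Zhu et al. (2021) use moments of several noisy labels that share one true label. We use noisy labels whose true labels are known to differ.

Xie & Huang (2022) and Li et al. (2023) study multi-label noise with a separate $2\times2$ channel for each label. The latter work is the closest use of label correlations to estimate noise. It obtains information on clean correlations by sample selection, and its error bound includes the selection bias. Our model has confusion between classes, and our estimator selects no clean examples.

### C.3 Joint Zero-Diagonalization

Finding a transformation that annihilates the diagonals of several matrices is a known technique in source separation (Belouchrani et al., 2001; Chabriel et al., 2008). Step 1 of Algorithm 1 is an instance of it. Afsari (2007) relates uniqueness to noise sensitivity in ordinary joint diagonalization, and $\gamma$ plays a similar role here. Our contributions are the use of this structure for label correction, the matching upper and lower bounds, and the two separations.
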